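\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumerate,natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Existence of piecewise-polynomial incremental Lyapunov functions for asymptotically linear Lur'e systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Piecewise-quadratic incremental Lyapunov functions were introduced for Lur'e systems in order to exploit the shape of the nonlinearity, and not only the range of its slopes. We determine when such functions exist if the finite polyhedral partition and the polynomial degree can be chosen freely. The systems are unforced and observable. They have one piecewise-$C^1$ nonlinearity, which has no corner at the origin, has a limiting slope $k$, and differs from the gain $k$ by a bounded term. The Lyapunov functions are continuous and obey quadratic bounds. The answer depends on the spectrum of the linear loop with gain $k$. If some eigenvalue is non-real, a function exists exactly when the loop is stable under arbitrary switching between the slopes, whatever the degree. If all eigenvalues are real, every incrementally exponentially stable system has a piecewise-cubic function on a product partition. It has a piecewise-quadratic one, on a general partition, exactly when all its frozen linearizations are Hurwitz. For either spectrum, quadratic pieces on product partitions certify no more than the incremental circle criterion.
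\end{abstract}

\section{Introduction}

A Lur'e system is a linear plant in feedback with a static nonlinearity $\varphi$. It is incrementally stable when any two of its solutions approach each other, at a rate that does not depend on where they start \citep{Lohmiller1998,Angeli2002}.

The classical test is the incremental circle criterion \citep{Zames1966}, which amounts to a quadratic form in the difference of two states. Such forms also underlie the results of \citet{Pavlov2007} on piecewise-affine (PWA) systems, and the recent exact results of \citet{Shima2026} on constant metrics. One may instead treat the slope of $\varphi$ as an arbitrary time-varying gain. Polyhedral norms then give an exact test \citep{Molchanov1989}; see \citet{Fromion2003} for exact conditions in the input-output setting. Applied to a Lur'e system, a fixed form or norm sees only the extreme slopes of $\varphi$.

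To use more information, \citet{Waitman2016a} approximate $\varphi$ by a PWA function, which cuts the state space into slabs $X_i$. Following \citet{Johansson1998}, they then search for a continuous incremental Lyapunov function that is quadratic on each product $X_i\times X_j$. Refining the partition is suggested in \citet[Remark~3.2]{Waitman2016b}, and polynomial pieces are used for gain analysis in \citet{Waitman2019}. All these conditions are sufficient only. The available converse theorems do not tell us how far they can reach: they give functions with no finite description \citep{Angeli2002}, or PWA Lyapunov functions and contraction metrics on compact sets \citep{Giesl2014,Giesl2021}.

We ask which Lur'e systems can be certified globally by \emph{some} finite polyhedral partition and \emph{some} degree. We give the complete answer for functions with quadratic bounds, and for observable systems whose nonlinearity is a linear gain plus a bounded, asymptotically flat term (Assumption~\ref{ass:main}). The deciding property is whether the loop oscillates at large amplitude. If it does, no partition and no degree can make use of the shape of $\varphi$. If it does not, degree three certifies every incrementally exponentially stable system, and degree two in general does not. To our knowledge, these are the first converse theorems for this class of functions that go beyond stability under arbitrary switching.

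Our constructions use several known ideas. We weight a metric by a Lyapunov-like function, as in \citet{Leonov1992}. We integrate a Finsler metric into a distance \citep{Forni2014}, and use different norms in different modes \citep{Lu2016}. Ordered families of regions appear in \citet{Ancona1999}. The link between real eigenvalues and a bounded number of switchings is familiar from time-optimal control \citep{Pontryagin1962}. The main new step is to count the switchings of the nonlinear system by a global polyhedral function, in the spirit of the Budan--Fourier rule.

Section~\ref{se:prob} formulates the problem and Section~\ref{se:app} states the result. Section~\ref{se:nec} derives the necessary conditions, and Section~\ref{se:con} constructs the Lyapunov functions. Section~\ref{se:ex} gives examples that separate all the cases.

\subsection*{Notation}
The Euclidean norm is $\norm{\cdot}$, and $\sat_I$ is the projection of $\R$ onto the interval $I$. A \emph{partition} is a finite cover of the space by closed convex polyhedra, called cells, whose interiors are non-empty and disjoint. A function is \emph{piecewise-polynomial of degree $d$} if it is continuous and agrees with a polynomial of degree at most $d$ on each cell of a partition. PWA means $d=1$. A set is \emph{semilinear} if it is a finite Boolean combination of half-spaces. The \emph{sign classes} of finitely many functions are the sets on which each of them has a prescribed sign in $\{-1,0,1\}$.

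A subset of $\R$ has only countably many isolated points. Hence the derivative of a piecewise-polynomial function along a Lipschitz curve equals, at almost every time, that of any piece active at that time. Inequalities on such derivatives are meant almost everywhere.

\section{Problem formulation}
\label{se:prob}

We consider the unforced system
\begin{equation}
\label{eq:lure}
\dot x=f(x):=Ax-B\varphi(q),\qquad q=Cx\in\R,\qquad x\in\R^n,\quad n\ge2 .
\end{equation}
Its flow is denoted by $\phi_t$. An \emph{arc} is a solution on a compact time interval. The following assumption holds throughout.

\begin{assumption}
\label{ass:main}
The pair $(C,A)$ is observable. The function $\varphi$ is continuous with $\varphi(0)=0$. It is $C^1$ except at finitely many nonzero points, where $\varphi'$ has finite one-sided limits. There are $k\in\R$ and $M>0$ such that $\varphi'(q)\to k$ as $|q|\to\infty$, and $|\varphi(q)-kq|\le M$ for all $q$.
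\end{assumption}

This covers saturations, dead zones, $\tanh$, and the nonlinearity of Example~1 in \citet{Waitman2016a}. We write $A_\kappa=A-\kappa BC$ and $k_0=\varphi'(0)$. The closure $\Lambda$ of the range of $\varphi'$ is compact, and we put $\kappa_-=\min\Lambda$ and $\kappa_+=\max\Lambda$.

\begin{definition}
A \emph{certificate of degree $d$} is a piecewise-polynomial function $V$ of degree $d$ on $\R^n\times\R^n$ such that, for some $\sigma_1,\sigma_2,\sigma_3>0$,
\begin{gather}
\sigma_1\norm{\tilde x-x}^2\le V(x,\tilde x)\le\sigma_2\norm{\tilde x-x}^2,\label{eq:bounds}\\
V(\phi_tx,\phi_t\tilde x)-V(x,\tilde x)\le-\sigma_3\int_0^t\norm{\phi_\tau\tilde x-\phi_\tau x}^2\,d\tau\label{eq:decr}
\end{gather}
for all $x,\tilde x$ and $t\ge0$. It is a \emph{product certificate} if its partition can be taken of the form $\{X_i\times X_j\}$, where $\{X_i\}$ is any partition of $\R^n$.
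\end{definition}

The conditions of \citet[Theorem~4.1]{Waitman2016a} produce a product certificate of degree two. Our problem is to decide when a certificate exists.

The difference $v=\tilde x-x$ of two solutions satisfies $\dot v=A_{\kappa(t)}v$. Here $\kappa(t)\in[\kappa_-,\kappa_+]$ is the slope of the chord of $\varphi$ between $q(t)$ and $\tilde q(t)$, or the right derivative if these coincide. We call a compact interval $I$ \emph{stable} if the inclusion $\dot v\in\{A_\kappa v\mid\kappa\in I\}$ is exponentially stable. We shall use two classical converse theorems.

\begin{theorem}[\citealp{Molchanov1989}]
\label{th:MP}
If $I$ is stable, there are a PWA norm $\nu$ and $\mu>0$ such that $\nu(v(t))\le e^{-\mu t}\nu(v(0))$ for every solution of the inclusion on $I$ and all $t\ge0$.
\end{theorem}

\begin{theorem}[\citealp{Kurzweil1956}]
\label{th:K}
If the origin of \eqref{eq:lure} is globally asymptotically stable, there is a smooth function $W_0$ with $\nabla W_0(x)f(x)<0$ for all $x\ne0$.
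\end{theorem}

\section{Main result and proposed approach}
\label{se:app}

The answer involves four conditions.
\begin{itemize}
\item[(C)] There is $P\succ0$ with $A_\kappa^TP+PA_\kappa\prec0$ for $\kappa=\kappa_-$ and $\kappa=\kappa_+$.
\item[(S)] The interval $[\kappa_-,\kappa_+]$ is stable.
\item[(H)] The origin is globally asymptotically stable, and $A_\kappa$ is Hurwitz for all $\kappa\in\Lambda$.
\item[(E)] There are $c,\mu>0$ with $\norm{\phi_t\tilde x-\phi_tx}\le ce^{-\mu t}\norm{\tilde x-x}$ for all $x,\tilde x$ and $t\ge0$.
\end{itemize}
Condition (C) is the incremental circle criterion in matrix form, and (E) is incremental exponential stability. Any certificate implies (E).

\begin{theorem}
\label{th:main}
Under Assumption~\ref{ass:main}, a certificate of a given type exists if and only if the corresponding condition below holds.
\begin{center}
\upshape
\begin{tabular}{l|c|c}
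 & $A_k$ has a non-real eigenvalue & $A_k$ has real spectrum\\ \hline
product partition, $d=2$ & (C) & (C)\\
product partition, any $d\ge3$ & (C) & (E)\\
arbitrary partition, $d=2$ & (S) & (H)\\
arbitrary partition, any $d\ge3$ & (S) & (E)
\end{tabular}
\end{center}
\end{theorem}

The idea is as follows. Far from the origin, a certificate reduces to finitely many functions of $v$, one for each cone of directions of $x$. When a large solution passes from one cone to the next, this function can only decrease. An oscillating solution exhausts the finitely many possible decreases, and must then sweep through all the slopes of $\varphi$ with a single function. When the spectrum is real, the number of sweeps is bounded, and each of them can be paid for by a decrease.

\section{Necessary conditions from large solutions}
\label{se:nec}

In this section $V$ is a certificate and $U(x,v)=V(x,x+v)$. We call \emph{walls} the affine functions of $(x,v)$ that define the facets of its cells. Choose a finite set $\mathcal A\ni C$ of nonzero, pairwise non-proportional row vectors such that every wall has the form
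\[
\beta\,ax+bv+c,\qquad a\in\mathcal A,\quad\beta\in\R .
\]
Each sign class $S$ of the walls lies in a cell, so $U$ equals a polynomial $p_S$ on $S$.

A \emph{chamber} is a connected component of $\R^n\setminus\bigcup_{a\in\mathcal A}\ker a$. A vector $u$ is \emph{simple} if $au=0$ for exactly one $a\in\mathcal A$. It then lies between two chambers $\Gamma^\pm$, on which $\pm ax>0$.

\begin{lemma}
\label{lem:far}
The following hold, with a threshold on $\lambda$ that is uniform for bounded $(y,v)$.
\begin{enumerate}[(i)]
\item For each chamber $\Gamma$ there is a piecewise-polynomial $F_\Gamma$ such that $U(\lambda u+y,v)=F_\Gamma(v)$ for $u\in\Gamma$ and large $\lambda$. For a product certificate, $F_\Gamma$ is a polynomial.
\item If $u$ is simple and $au=0$, there is a continuous $G_u$ such that $U(\lambda u+y,v)=G_u(ay,v)$ for large $\lambda$. For each $v$, we have $G_u(s,v)=F_{\Gamma^\pm}(v)$ when $\pm s$ is large.
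\item The function $G_u(\cdot,v)$ is nonincreasing if $aA_ku>0$, and nondecreasing if $aA_ku<0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $Y=\R^n$ in case (i) and $Y=\ker a$ in case (ii). Let $u'$ range over a small neighbourhood of $u$ in $Y$, and let $\lambda$ be large. If the $x$-part of a wall does not vanish identically on $Y$, it is nonzero at $u$, and this fixes the sign of the wall at $(\lambda u'+y,v)$. The other walls take the same value there as at $(y,v)$. So the sign class $S$ of this point is independent of $\lambda$ and $u'$. It is determined by $(\Gamma,v)$ in case (i), and by $(u,ay,v)$ in case (ii).

By \eqref{eq:bounds}, the polynomial $\lambda\mapsto p_S(\lambda u'+y,v)$ is bounded as $\lambda\to\infty$, hence constant. Thus $p_S(y+e,v)=p_S(y,v)$ for $e$ in an open subset of $Y$, and therefore for all $e\in Y$. This value defines $F_\Gamma(v)$ or $G_u(ay,v)$. Both functions agree locally with translates of $U$, so they are continuous. The pieces of $F_\Gamma$ are separated by the walls with $\beta=0$, and a product partition has no such walls. When $\pm ay$ is large, $S$ is the class determined by $(\Gamma^\pm,v)$. This proves (i) and (ii).

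For (iii), fix $\tau>0$ and start two solutions at $\lambda u+y$ and $\lambda u+y+v$. Since $f(x)-A_kx$ is bounded and $f$ is Lipschitz, as $\lambda\to\infty$ we have
\[
x(\tau/\lambda)=\lambda u+y+\tau A_ku+o(1),\qquad v(\tau/\lambda)=v+o(1).
\]
Now \eqref{eq:decr} and (ii) give $G_u(ay+\tau aA_ku,v)\le G_u(ay,v)$.
\end{proof}

\begin{lemma}
\label{lem:loc}
Let $F$ be piecewise-polynomial. Let $Z$ be a non-empty set of points $z$ such that $\varphi$ is differentiable at $Cz$ and $U(x,v)=F(v)$ near $(z,0)$. Then the closed convex hull $I$ of $\varphi'(CZ)$ is stable, with decay rate at least $\sigma_3/(2\sigma_2)$. If $F$ is a polynomial, its quadratic part $v^TPv$ satisfies
\begin{equation}
\label{eq:P}
\sigma_1I_n\preceq P\preceq\sigma_2I_n,\qquad A_\kappa^TP+PA_\kappa\preceq-\sigma_3I_n
\end{equation}
for all $\kappa\in I$.
\end{lemma}

\begin{proof}
Near $v=0$ the cells of $F$ are cones, and by \eqref{eq:bounds} its pieces have no constant or linear terms. Hence $F_2(v)=\lim_{\varepsilon\downarrow0}\varepsilon^{-2}F(\varepsilon v)$ is continuous, is quadratic on each cone, and lies between $\sigma_1\norm v^2$ and $\sigma_2\norm v^2$.

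Let $v$ be interior to a cone. Differentiate \eqref{eq:decr} at $t=0$ for the pair $(z,z+\varepsilon v)$, divide by $\varepsilon^2$, and let $\varepsilon\downarrow0$. This gives $\nabla F_2(v)A_\kappa v\le-\sigma_3\norm v^2$ for $\kappa=\varphi'(Cz)$. The inequality is affine in $\kappa$, so it holds on $I$. It extends to each closed cone for the corresponding piece. Hence $\dot F_2\le-(\sigma_3/\sigma_2)F_2$ along the inclusion on $I$, and both claims follow.
\end{proof}

\begin{proposition}
\label{prop:osc}
Suppose that $A_k$ has a non-real eigenvalue. Then any certificate implies {\upshape(S)}, and any product certificate implies {\upshape(C)}.
\end{proposition}

\begin{proof}
Let $N$ be the number of chambers. Take $u_0\ne0$ in a real invariant plane of a non-real eigenvalue. By observability, $Ce^{A_kt}u_0$ is a nonzero sinusoid times an exponential. It therefore changes sign at least $N$ times on some interval $[0,T]$, and this persists when $u_0$ is perturbed.

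A subspace of codimension two sweeps out a null set under the linear flow. The subspace $\ker a\cap\ker aA_k$ either has codimension two or is an invariant hyperplane. We may thus perturb $u_0$ so that $e^{A_kt}u_0$ meets the hyperplanes $\ker a$ only at simple points, and transversally.

By Lemma~\ref{lem:far}, each passage from a chamber $\Gamma$ to a chamber $\Gamma'$ gives $F_{\Gamma'}\le F_\Gamma$ everywhere. At most $N-1$ passages can change the function. So at some crossing point $u\in\ker C$ we have $F_{\Gamma^-}=F_{\Gamma^+}=:F$. The monotone function $G_u(\cdot,v)$ then has equal values at both ends, and $G_u(s,v)=F(v)$ for all $s$.

For every $y$, it follows that $U(x,v)=F(v)$ near $(\lambda u+y,0)$ when $\lambda$ is large. The value $C(\lambda u+y)=Cy$ is arbitrary, so Lemma~\ref{lem:loc} applies with $I=[\kappa_-,\kappa_+]$. In the product case $F$ is a polynomial, and \eqref{eq:P} gives (C).
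\end{proof}

\begin{remark}
\label{rem:K}
The obstruction is not caused by the quadratic bounds. Replace them in \eqref{eq:bounds} by $\mathcal K_\infty$ functions, and in \eqref{eq:decr} by a continuous positive definite function $\rho$. The same proof yields $F$, with $\nabla F(v)A_\kappa v\le-\rho(\norm v)$ whenever $\kappa$ is a chord slope over an interval of length $|Cv|$. Given a compact interval $I\subset(\kappa_-,\kappa_+)$, there are such slopes on both sides of $I$ for all small $v$. So $F$ is a local Lyapunov function for the inclusion on $I$, and every such $I$ is stable by homogeneity.
\end{remark}

Degree two imposes further conditions, whatever the spectrum.

\begin{proposition}
\label{prop:two}
A certificate of degree two implies {\upshape(H)}. A product certificate of degree two implies {\upshape(C)}.
\end{proposition}

\begin{proof}
Global asymptotic stability follows from (E). Let $z$ be such that $\varphi$ is $C^1$ near $Cz$, and $\beta az+c\ne0$ for every wall with $(\beta,c)\ne0$. Such points are dense. Near $(z,0)$, each cell is the product of a neighbourhood of $z$ and a cone in $v$. A quadratic polynomial lying between $0$ and $\sigma_2\norm v^2$ on such a set is a quadratic form in $v$ alone. By Lemma~\ref{lem:loc}, the eigenvalues of $A_{\varphi'(Cz)}$ have real parts at most $-\sigma_3/(2\sigma_2)$. These slopes are dense in $\Lambda$, which proves (H).

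Now let the partition be $\{X_i\times X_j\}$. By the same argument, $U$ is a quadratic form in $v$ on each $X_i\times X_i$. Since $n\ge2$ and $(C,A)$ is observable, there is a simple $u\in\ker C$ with $CA_ku>0$. For $s=Cy$ outside a finite set $\Sigma$ and for large $\lambda$, each of the points $\pm\lambda u+y$ is interior to a cell. Hence
\[
G_{\pm u}(s,v)=v^TP^\pm(s)v\qquad\text{for small }v,
\]
where $P^\pm$ is locally constant off $\Sigma$. We add the corners of $\varphi$ to $\Sigma$. By Lemma~\ref{lem:loc}, $P^\pm(s)$ satisfies \eqref{eq:P} with $\kappa=\varphi'(s)$.

If $v\in\ker C$, adding $v$ to $\pm\lambda u+y$ does not change the cell when $\lambda$ is large. So the displayed identity holds for all $v\in\ker C$. By continuity of $G_{\pm u}$, the restriction of $P^\pm(s)$ to $\ker C$ is independent of $s$. A positive semidefinite form vanishing on $\ker C$ is a multiple of $C^TC$. For $s<s'$ outside $\Sigma$, Lemma~\ref{lem:far}(iii) therefore gives
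\[
P^+(s)-P^+(s')=\alpha_+C^TC,\qquad P^-(s)-P^-(s')=-\alpha_-C^TC,\qquad\alpha_\pm\ge0 .
\]
Choose $\theta\in[0,1]$ with $\theta\alpha_+=(1-\theta)\alpha_-$. Then $\theta P^++(1-\theta)P^-$ has the same value at $s$ and $s'$. This matrix satisfies \eqref{eq:P} for both $\varphi'(s)$ and $\varphi'(s')$. Letting the two slopes tend to $\kappa_-$ and $\kappa_+$, in either order, we obtain (C) by compactness.
\end{proof}

\section{Construction of certificates for real spectrum}
\label{se:con}

The constructions of this section are made under the following assumption.

\begin{assumption}
\label{ass:real}
The eigenvalues $-\lambda_1,\dots,-\lambda_n$ of $A_k$ are real and negative, $A_{k_0}$ is Hurwitz, and the origin is globally asymptotically stable.
\end{assumption}

Replacing $A$ by $A_k$ and $\varphi(q)$ by $\varphi(q)-kq$, we suppose that $k=0$ and $|\varphi|\le M$. Choose $\eta>0$ and $P_0,P_\infty\succ0$ with
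\begin{equation}
\label{eq:P0}
A_\kappa^TP_0+P_0A_\kappa\preceq-I_n\ \text{ if }|\kappa-k_0|\le\eta,\qquad
A_\kappa^TP_\infty+P_\infty A_\kappa\preceq-I_n\ \text{ if }|\kappa|\le\eta .
\end{equation}
Let $\nu_0$ be the norm given by Theorem~\ref{th:MP} for $[k_0-\eta,k_0+\eta]$. Fix $\varepsilon>0$ such that $|\varphi'(Cx)-k_0|\le\eta$ on the convex set $\mathcal N=\{\nu_0\le2\varepsilon\}$. Then $\nu_0$ is nonincreasing along arcs in $\mathcal N$. Away from the origin we use a standard interpolation \citep[cf.][]{Giesl2014}.

\begin{lemma}
\label{lem:clock}
For each compact $\Omega\not\ni0$ there is a bounded PWA function $W$ with $\dot W\le-1$ along arcs in $\Omega$.
\end{lemma}

\begin{proof}
Scale the function of Theorem~\ref{th:K} so that $\nabla W_0f\le-2$ on $\Omega$. Interpolate it on a standard triangulation of a cube containing $\Omega$. As the mesh tends to zero, the gradients of the pieces converge uniformly to $\nabla W_0$. Take a fine mesh, and compose the interpolant with the projection onto the cube.
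\end{proof}

To treat unbounded sets, we put the system in cascade form around a level $q_*\in\R$. Let $g_1=Cx-q_*$. Given $g_i=C_ix+c_i$ with $i\le n$, define
\[
g_{i+1}=C_i(A+\lambda_iI_n)x+\lambda_ic_i-C_iB\varphi(q_*).
\]
Then
\[
\dot g_i=-\lambda_ig_i+g_{i+1}-C_iB\big(\varphi(q)-\varphi(q_*)\big).
\]
By observability, $g_1,\dots,g_n$ are affine coordinates on $\R^n$. By the Cayley--Hamilton theorem, $g_{n+1}$ is constant. Put $N_i=\max_{j\le i}|g_j|$ and $N_0=0$. Since $\varphi$ is bounded and Lipschitz, there are constants $M_1,L_1$ such that, for $i\le n$,
\begin{align}
|\dot g_i+\lambda_ig_i-g_{i+1}|&\le M_1,\label{eq:g1}\\
|\dot g_i-g_{i+1}|&\le L_1N_i.\label{eq:g2}
\end{align}

The next lemma turns local constructions into global ones. It is here that the real spectrum is used.

\begin{lemma}
\label{lem:casc}
Let $\F$ be a family of subsets of $\R^n$ with the following properties.
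\begin{enumerate}[(F1)]
\item Subsets of members are members.
\item Let $h$ be PWA and nonincreasing along arcs in $\Omega\cap\{\alpha\le h\le\beta\}$, where $\alpha<\beta$. If $\Omega\cap\{h\ge\alpha\}$ and $\Omega\cap\{h\le\beta\}$ are members, then so is $\Omega$.
\item For $1\le m\le n$ and $r>0$, both sets $\{N_{m-1}\le r,\ \pm g_m\ge R\}$ are members when $R$ is large.
\item Some neighbourhood of $0$ is a member, and so is every compact set not containing $0$.
\end{enumerate}
Then $\R^n\in\F$.
\end{lemma}

\begin{proof}
Applying (F2) with $h=\nu_0$ and small $0<\alpha<\beta$ shows that every compact set is a member. We prove two statements by induction, the first for $m\le n$ and the second for $m\le n+1$.
\begin{itemize}
\item[$(a_m)$] There is $R_m>0$ such that both sets $\{\pm g_m\ge R_m\}$ are members.
\item[$(b_m)$] For each $r$ there is $r'$ with this property: if $\Omega\subset\{|g_m|\le r\}$ and $\Omega\cap\{N_m\le r'\}\in\F$, then $\Omega\in\F$.
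\end{itemize}
Statement $(a_1)$ is a case of (F3), and $(b_1)$ is trivial. Assume $(a_m)$ and $(b_m)$.

To prove $(b_{m+1})$, let $\Omega\subset\{|g_{m+1}|\le r\}$, and take $\rho\ge R_m$ with $\lambda_m\rho>r+M_1$. By \eqref{eq:g1}, $|g_m|$ decreases along arcs in $\Omega\cap\{|g_m|\ge\rho\}$. We apply (F2) on the two bands $\rho\le\pm g_m\le\rho+1$ and use $(a_m)$. This shows that $\Omega\in\F$ provided $\Omega\cap\{|g_m|\le\rho+1\}\in\F$. By $(b_m)$, it suffices that $\Omega\cap\{N_m\le r''\}\in\F$, with $r''$ depending only on $\rho$. So $r'=\max(r,r'')$ works.

To prove $(a_{m+1})$ for $m<n$, let $\Omega=\{\pm g_{m+1}\ge R\}$ with $R>\lambda_m(R_m+1)+M_1$. By \eqref{eq:g1}, $\mp g_m$ decreases along arcs in $\Omega'=\Omega\cap\{|g_m|\le R_m+1\}$. We apply (F2) on the two bands where $R_m\le|g_m|\le R_m+1$ and use $(a_m)$. This shows that $\Omega\in\F$ provided $\Omega'\in\F$. By $(b_m)$, it suffices that $\Omega\cap\{N_m\le r'\}\in\F$, where $r'$ does not depend on $R$. By (F3), this is true for large $R$.

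Finally, $g_{n+1}$ is constant and the sets $\{N_{n+1}\le r'\}$ are compact. So $(b_{n+1})$ applies to $\Omega=\R^n$.
\end{proof}

\subsection*{Cubic certificates on product partitions}

\begin{lemma}
\label{lem:weight}
Let $\bar q>0$, and let $\mathbf 1_{\mathcal B}$ be the indicator of $\mathcal B=\{|Cx|\le\bar q,\ \nu_0(x)\ge\varepsilon\}$. There is a bounded PWA function $w$ with $\dot w\le-\mathbf 1_{\mathcal B}(x)$ along all solutions.
\end{lemma}

\begin{proof}
Take $q_*=0$. Let $\F$ consist of the sets $\Omega$ for which some bounded PWA function satisfies the inequality along arcs in $\Omega$. We check the hypotheses of Lemma~\ref{lem:casc}.

Property (F1) is clear. For (F4), use $w=0$ on $\{\nu_0<\varepsilon\}$, and Lemma~\ref{lem:clock}. For (F3) with $m=1$, take $R>\bar q$ and $w=0$. For $m\ge2$, take $R\ge\lambda_{m-1}r+M_1+1$ and $w=\mp\sat_{[-r,r]}(g_{m-1})$, and use \eqref{eq:g1}.

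For (F2), let $w^+$ and $w^-$ serve on $\Omega\cap\{h\ge\alpha\}$ and $\Omega\cap\{h\le\beta\}$, with $|w^\pm|<K$. The function $\theta=\sat_{[0,1]}((h-\alpha)/(\beta-\alpha))$ is nonincreasing along arcs in $\Omega$. Put
\[
w=\max\{w^-,\ w^++2K(2\theta-1)\}.
\]
The first entry attains the maximum only where $h<\beta$, and the second only where $h>\alpha$. So each entry satisfies the required inequality near any time at which it is active, and hence $w$ satisfies it.
\end{proof}

\begin{proposition}
\label{prop:cubic}
Under Assumptions~\ref{ass:main} and~\ref{ass:real}, there is a bounded PWA function $\omega\ge0$ such that
\begin{equation}
\label{eq:cubic}
V(x,\tilde x)=(\tilde x-x)^T\big[P_0+(\omega(x)+\omega(\tilde x))P_\infty\big](\tilde x-x)
\end{equation}
is a product certificate of degree three.
\end{proposition}

\begin{proof}
\emph{Constants.} Choose $q_0>0$ with $|\varphi'|\le\eta$ outside $[-q_0,q_0]$, and put $\bar q=q_0+2M/\eta$. An interval with an endpoint outside $[-\bar q,\bar q]$ either misses $[-q_0,q_0]$ or has length at least $2M/\eta$. In both cases its chord slope satisfies $|\kappa|\le\eta$. Choose $L,c>0$ such that, for all $\kappa\in[\kappa_-,\kappa_+]$,
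\begin{equation}
\label{eq:growth}
A_\kappa^TP_\infty+P_\infty A_\kappa\preceq LP_\infty-I_n,\qquad A_\kappa^TP_0+P_0A_\kappa\preceq(c-1)I_n .
\end{equation}

\emph{Weight.} Take $w$ from Lemma~\ref{lem:weight}, shifted so that $-K\le w\le0$, and put
\[
\hat w=\max\{0,\ w+(K+1)\sat_{[0,1]}(\nu_0/\varepsilon-1)\}.
\]
This function is nonincreasing along solutions, vanishes where $\nu_0\le\varepsilon$, and is at least $1$ outside $\mathcal N$. Its derivative is at most $-1$ where $\hat w>0$ and $|q|\le\bar q$.

Let $\Psi$ be an increasing PWA function with $\Psi(0)=0$, $\Psi(1)\ge c$, and $\Psi'\ge L\Psi$ on $[0,K+1]$. A large multiple of the interpolant of the values $2^j-1$ at the nodes $j/(2L)$ will do. Then $\omega=\Psi\circ\hat w$ satisfies
\[
\dot\omega\le0,\qquad \dot\omega\le-L\omega\ \text{ when }|q|\le\bar q,\qquad\omega\ge c\ \text{ outside }\mathcal N .
\]
The function \eqref{eq:cubic} is cubic on products of cells of $\omega$, and it satisfies \eqref{eq:bounds}.

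\emph{Decrease.} Put $\bar\omega=\omega(x)+\omega(\tilde x)$. Along any two solutions,
\[
\frac{d}{dt}\big(\bar\omega\,v^TP_\infty v\big)\le-\bar\omega\norm v^2 .
\]
If $|q|,|\tilde q|\le\bar q$, this follows from \eqref{eq:growth} and $\dot{\bar\omega}\le-L\bar\omega$. Otherwise $|\kappa(t)|\le\eta$, and it follows from \eqref{eq:P0} and $\dot{\bar\omega}\le0$.

If both states are in $\mathcal N$, the derivative of $v^TP_0v$ is at most $-\norm v^2$. If not, it is at most $(c-1)\norm v^2$, while $\bar\omega\ge c$. In both cases $\dot V\le-\norm v^2$.
\end{proof}

\subsection*{Quadratic certificates on general partitions}

In degree two, the weight must be replaced by one with finitely many values. A \emph{step function} is an integer-valued function with finitely many level sets, all semilinear.

\begin{lemma}
\label{lem:count}
For each $q_*\ne0$ there is a step function, nonincreasing along all solutions, such that $\sign(Cx-q_*)$ is constant on each of its level sets. No solution stays in $\{Cx=q_*\}$ for a time interval of positive length.
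\end{lemma}

\begin{proof}
We have $g_{n+1}\ne0$, since otherwise the point $g_1=\dots=g_n=0$ would be a nonzero equilibrium. If $g_1$ vanished on a time interval, \eqref{eq:g2} would force $g_2,\dots,g_{n+1}$ to vanish in turn. This proves the last claim.

Let $\F$ consist of the sets $\Omega$ that admit a step function, nonincreasing along arcs in $\Omega$, whose value determines $\sign g_1$ on $\Omega$. We must show that $\R^n\in\F$.

\emph{Gluing rule.} Suppose that finitely many step functions are nonincreasing along arcs in $\Omega$, and that their joint level sets in $\Omega$ are members. We claim that $\Omega\in\F$. A sum with rapidly increasing positive integer weights merges the functions into one, $\chi$, with the same level sets. Let $\chi_j$ serve on $\Omega\cap\{\chi=j\}$, with $0\le\chi_j<K$ for an integer $K$. An arc in $\Omega$ visits each level of $\chi$ during a single time interval, so $K\chi(x)+\chi_{\chi(x)}(x)$ serves on $\Omega$.

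Property (F1) is clear, and (F2) follows from this rule applied to the indicator of $\{h>\alpha\}$.

\emph{Local step.} We show by induction on $m\le n+1$ that
\[
D_m=\{|g_m|>K_mN_{m-1}\}\in\F\qquad\text{for some }K_m>0 .
\]
The sign of $g_m$ is constant along arcs in $D_m$. This settles $m=1$, and lets us treat the two signs separately for $m\ge2$.

The inequalities defining $D_1,\dots,D_{m-1}$ define open cones in the space $\R^{m-1}$ of the variables $(g_1,\dots,g_{m-1})$. These cones cover the unit sphere, as one sees from the first nonzero coordinate. Take $\delta>0$ such that every subset of the sphere of diameter at most $\delta$ lies in one of them.

Linear forms with nonzero last coefficient are dense. So any two distinct unit vectors have strictly opposite signs under one such form. By compactness, finitely many of these forms separate all pairs at distance at least $\delta$. We include a basis among them, and divide each by its last coefficient. Every sign class is then either $\{0\}$ or a subset of one of the cones.

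Viewed as a function of $x$, each of these forms $\ell$ satisfies $|\dot\ell-g_m|\le K_mN_{m-1}$ for a suitable $K_m$, by \eqref{eq:g2}. Hence $\mp\sign\ell$ is nonincreasing along arcs in $D_m\cap\{\pm g_m>0\}$. Each joint level set lies in $\{g_1=0\}$ or in some $D_j$ with $j<m$, and so is a member. The gluing rule gives $D_m\in\F$.

\emph{Global step.} Property (F3) follows by taking $R>K_mr$. The set $D_1$ is a neighbourhood of the origin. Since $g_{n+1}\ne0$, the open sets $D_1,\dots,D_{n+1}$ cover $\R^n$.

Let $\Omega\not\ni0$ be compact, and take $W$ from Lemma~\ref{lem:clock}. For small $\zeta>0$, the functions $W$ and $W+\zeta x_i$, $1\le i\le n$, all decrease along arcs in $\Omega$. Divide them by $\tau>0$, take integer parts, and truncate these to their ranges on $\Omega$. On a joint level set in $\Omega$ of the resulting step functions, each $x_i$ varies by at most $2\tau/\zeta$. For small $\tau$, every such set therefore lies in some $D_j$. The gluing rule gives (F4), and Lemma~\ref{lem:casc} concludes the proof.
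\end{proof}

We shall attach a norm to each level of such a function and measure distances along paths. A shortest path may return to a region it has left, so it is not obvious that the distance has finitely many pieces. It does when the norms are ordered.

\begin{lemma}
\label{lem:dist}
Let $\R^n$ be a disjoint union of relatively open convex polyhedra $Z_1,\dots,Z_N$, carrying PWA norms $|\cdot|_1\le\dots\le|\cdot|_N$. Let $\varrho(x,\tilde x)$ be the infimum of $\sum_j|z_j-z_{j-1}|_{c_j}$ over all chains $x=z_0,\dots,z_p=\tilde x$ with $z_{j-1},z_j\in\overline{Z}_{c_j}$. Then $\varrho$ is a PWA metric with $|\tilde x-x|_1\le\varrho(x,\tilde x)\le|\tilde x-x|_N$. Moreover, every Lipschitz curve $\xi$ satisfies
\begin{equation}
\label{eq:len}
\varrho(\xi(0),\xi(1))\le\int_0^1|\xi'(s)|_{c(s)}\,ds,\qquad\text{where }\xi(s)\in Z_{c(s)} .
\end{equation}
\end{lemma}

\begin{proof}
Concatenating chains gives the triangle inequality. The lower bound is clear, and the upper bound comes from subdividing a straight segment. In particular, $\varrho$ is Lipschitz.

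Suppose that a label $c$ occurs twice in a chain, with no smaller label in between. The links from the first occurrence to the second can be replaced by a single link labelled $c$, without raising the cost. So we need only consider chains in which this never happens. In such a chain the smallest label occurs once, and it splits the rest into two such chains with fewer labels. By induction, there are at most $2^N-1$ links.

Thus $\varrho$ is the minimum of finitely many value functions of linear programs. Its epigraph is a finite union of projections of polyhedra, so its graph is semilinear. A continuous function with a semilinear graph is PWA.

For \eqref{eq:len}, put $\psi(s)=\varrho(\xi(0),\xi(s))$. For almost every $s$, both $\psi$ and $\xi$ are differentiable at $s$, and $s$ is a limit of other parameters $s'$ with $c(s')=c(s)$. For these, $|\psi(s')-\psi(s)|\le|\xi(s')-\xi(s)|_{c(s)}$. Hence $\psi'(s)\le|\xi'(s)|_{c(s)}$.
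\end{proof}

\begin{proposition}
\label{prop:quad}
Under Assumption~\ref{ass:main}, suppose that $A_k$ has real spectrum and {\upshape(H)} holds. Then there are $\mu>0$ and a PWA metric $\varrho$, bi-Lipschitz equivalent to the Euclidean one, such that
\[
\varrho(\phi_tx,\phi_t\tilde x)\le e^{-\mu t}\varrho(x,\tilde x)\qquad\text{for all }x,\tilde x\text{ and }t\ge0 .
\]
In particular, $\varrho^2$ is a certificate of degree two.
\end{proposition}

\begin{proof}
Since $k,k_0\in\Lambda$, Assumption~\ref{ass:real} holds.

\emph{Norms.} By (H) and compactness, there is $\eta_1>0$ such that $[\kappa-\eta_1,\kappa+\eta_1]$ is stable for every $\kappa\in\Lambda$. As in the approximation step of \citet{Waitman2016a}, choose finitely many nonzero breakpoints, including the corners, so that $\varphi'$ varies by at most $\eta_1$ on each complementary open interval. Theorem~\ref{th:MP} gives a PWA norm for each of the corresponding open slabs, with a common rate $\mu$. Let $K\ge1$ bound the ratios between these norms.

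Apply Lemma~\ref{lem:count} to every breakpoint, and merge the results into one nonincreasing step function $\chi$. Each level set $\{\chi=j\}$ lies in one open slab or in one separating hyperplane. Let $\nu^{(j)}$ be the norm of that slab in the first case, and any of the slab norms in the second. Define
\[
\norm v_x=K^{\chi(x)}\nu^{(\chi(x))}(v).
\]
Then $\chi(x')\le\chi(x)$ implies $\norm\cdot_{x'}\le\norm\cdot_x$. Split the level sets into relatively open convex polyhedra, list these by increasing $\chi$, and let $\varrho$ be given by Lemma~\ref{lem:dist}.

\emph{Infinitesimal contraction.} Fix $x$ and $t>0$. We claim that, as $\tilde x\to x$,
\begin{equation}
\label{eq:inf}
\norm{\phi_t\tilde x-\phi_tx}_{\phi_tx}\le\big(e^{-\mu t}+o(1)\big)\norm{\tilde x-x}_x .
\end{equation}
The interval $[0,t]$ splits into finitely many intervals, possibly single points, on which $\chi(\phi_\tau x)$ is constant. In passing from one to the next, the norm does not increase.

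Consider such an interval with endpoints $\tau_1<\tau_2$ and level $j$. By Lemma~\ref{lem:count}, this level lies in an open slab. Fix a small $\delta>0$. For $\tilde x$ close to $x$, both solutions are in that slab during $[\tau_1+\delta,\tau_2-\delta]$, and there $\nu^{(j)}(v)$ decays at rate $\mu$. During the remaining time it grows by a factor at most $e^{O(\delta)}$, since $f$ is Lipschitz. As $\delta$ is arbitrary, \eqref{eq:inf} follows.

\emph{Contraction of the distance.} Let $z,z'\in Z_c$, and let $\xi$ be the image under $\phi_t$ of the segment joining them, which lies in $Z_c$. The curve $\xi$ is Lipschitz. By \eqref{eq:inf}, $\norm{\xi'(s)}_{\xi(s)}\le e^{-\mu t}|z'-z|_c$ wherever $\xi$ is differentiable. So \eqref{eq:len} gives
\[
\varrho(\phi_tz,\phi_tz')\le e^{-\mu t}|z'-z|_c .
\]
By continuity this holds for $z,z'\in\overline Z_c$. Summing along a chain and taking the infimum proves the proposition.
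\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
If (C) holds, then $v^TPv$ is a product certificate. If (S) holds, then $\nu(v)^2$ is a certificate of degree two, with $\nu$ from Theorem~\ref{th:MP}. With Propositions~\ref{prop:osc} and~\ref{prop:two}, this proves the first column and the first row. The entry (H) follows from Propositions~\ref{prop:two} and~\ref{prop:quad}.

It remains to show that (E) is sufficient when $A_k$ has real spectrum. By Gronwall's lemma, $\lambda^{-1}\phi_t(\lambda x)$ tends to $e^{A_{k_0}t}x$ as $\lambda\downarrow0$, and to $e^{A_kt}x$ as $\lambda\to\infty$. By (E), its norm is at most $ce^{-\mu t}\norm x$. So both matrices are Hurwitz, Assumption~\ref{ass:real} holds, and Proposition~\ref{prop:cubic} applies.
\end{proof}

\section{Examples}
\label{se:ex}

We use the plant of \citet[Example~1]{Waitman2016a}, for which \eqref{eq:lure} reads
\[
\ddot q+3\dot q+2q+3\varphi(q)=0 .
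\]
All the nonlinearities below are $C^1$ and Lipschitz, with $0\le\varphi(q)/q\le\gamma$. We first check that this implies (E).

Put $\Phi(q)=q^2+3\int_0^q\varphi$ and $H=\dot q^2/2+\Phi+\delta q\dot q$. Then
\[
-\dot H=(3-\delta)\dot q^2+3\delta q\dot q+\delta q\Phi',\qquad
\dot H+6H=\delta\dot q^2+3\delta q\dot q+6\Phi-\delta q\Phi' .
\]
For small $\delta>0$, these two expressions, $H$ and $\norm f^2$ are all comparable to $q^2+\dot q^2$. So, up to constant factors, $\norm{f(x(t))}/\norm{f(x(s))}$ lies between $e^{-(3-\mu)(t-s)}$ and $e^{-\mu(t-s)}$ for $t\ge s$ and some $\mu>0$.

In the orthonormal frame that starts with $f/\norm f$, the variational equation is triangular with bounded coefficients. One diagonal entry of its transition matrix is the ratio above, and the determinant is $e^{-3(t-s)}$. Both diagonal entries thus decay exponentially and uniformly, and so does the whole matrix. Integrating along segments gives (E).

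\begin{example}[Hardening spring]
\label{ex:hard}
Let $\varphi(q)=\gamma\int_0^q\min(s^2,1)\,ds$ with $\gamma>1/12$. Then $\Lambda=[0,\gamma]$, $k=\gamma$, and $A_k$ has non-real eigenvalues.

Write $c=2+3\kappa$ for the stiffness, and $(y,z)$ for the difference of two states in the coordinates $(q,\dot q)$. The form $p_1y^2+2pyz+z^2$ has a negative definite derivative exactly when $(p_1-3p-c)^2<4cp(3-p)$. This can be met at both extreme stiffnesses if and only if $\sqrt{2+3\gamma}-\sqrt2<3$. So a product certificate exists if and only if $\gamma<3+2\sqrt2\approx5.83$.

The value $\gamma=6$ gives Example~1 of \citet{Waitman2016a}, where a product certificate is reported from a numerical computation. By Theorem~\ref{th:main}, those conditions cannot be exactly feasible. The stability conclusion is nevertheless correct, and a non-product certificate is
\[
V=11y^2+3yz+|yz|+z^2 .
\]
Indeed, $-\dot V/2$ equals $2cy^2+(c-5)yz+z^2$ for $yz\ge0$, and $cy^2+(c-8)yz+2z^2$ for $yz\le0$. Each form is positive definite on its region for $c=2$ and $c=20$, hence for all $c$ in between.

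For larger $\gamma$, start the inclusion at $(y,z)=(0,1)$. Use stiffness $2$ until $z=0$, where $y=1/4$, and then $c=2+3\gamma$ until $y=0$. At that time
\[
|z|=\frac{\sqrt c}{4}\exp\Big(-\frac{3}{2\varpi}\Big(\pi-\arctan\frac{2\varpi}{3}\Big)\Big),\qquad\varpi=\sqrt{c-9/4}.
\]
This quantity increases with $\gamma$ and exceeds $1.03$ at $\gamma=13$. So for $\gamma\ge13$ condition (S) fails, and there is no certificate of any degree on any partition, although (E) holds. The instability persists on a slightly smaller interval. By Remark~\ref{rem:K}, allowing $\mathcal K_\infty$ bounds would not help.
\end{example}

\begin{example}[Softening spring]
Let $\varphi(q)=\gamma\int_0^q\max(1-s^2,0)\,ds$. The set of slopes is the same as in Example~\ref{ex:hard}, but now $k=0$ and $A_k$ has eigenvalues $-1$ and $-2$. Condition (H) holds. So for every $\gamma>0$ there are a certificate of degree two and a product certificate of degree three. The certified gain thus exceeds the limits set by (C) and (S) by an arbitrarily large factor.
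\end{example}

\begin{example}[Negative stiffness]
Let $\varphi(q)=2qe^{-q^2}$. Again $k=0$, but $\kappa_-=-4e^{-3/2}<-2/3$, so $A_{\kappa_-}$ is unstable. There is a product certificate of degree three, and no certificate of degree two on any partition.
\end{example}

\section{Conclusion}

For unforced Lur'e systems satisfying Assumption~\ref{ass:main}, we have characterized the existence of continuous piecewise-polynomial incremental Lyapunov functions with quadratic bounds. Such functions can exploit the shape of the nonlinearity only when the loop has real spectrum at large amplitude. In that case the form \eqref{eq:cubic}, with a single scalar PWA weight, is necessary and sufficient for incremental exponential stability.

These are existence results. They give no useful bound on the number of cells, and they do not measure the further conservatism of S-procedure or sum-of-squares relaxations. Unequal slopes at $\pm\infty$, unbounded deviations from the asymptote, a corner at the origin, and multivariable nonlinearities remain open.

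\end{document}
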